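\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Lup}{\overline{\mathcal{L}}}
\newcommand{\Llow}{\underline{\mathcal{L}}}
\newcommand{\Llog}{\mathcal{L}_{\log}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Overfitting in Nadaraya-Watson Interpolators\\ under Arbitrary Input Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The interpolating Nadaraya-Watson (NW) classifier weights each training label by its distance from the test point, raised to the power $-\beta$. For inputs with a regular density on $\R^d$, label noise $p$ and $\beta>d$, Barzilai, Kornowski and Shamir placed its clean error between a power of $p$ and $p\,\mathrm{polylog}(1/p)$. We close this gap and drop the assumptions on the inputs and on the target. For every Borel input distribution and every $\beta\geq d$, the asymptotic clean error is at most $p$. For $\beta>d$, its upper limit is at least of order $(1-d/\beta)\,p/\log(ed/s)$ for every distribution of lower Hausdorff dimension $s>0$, and this order is attained. For every distribution and every $\beta>0$, we show that overfitting is either catastrophic or costs $\Theta(\kappa p)$, where $\kappa\geq0$ is an explicit geometric quantity. Finally, the exponents giving benign overfitting form an interval, and we determine which pairs of distinct endpoints can occur. In particular, there is a non-atomic distribution for which every exponent is benign.
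\end{abstract}

\section{Introduction}

A predictor that fits noisy labels exactly may still predict well. Following \citet{mallinar}, it is common to distinguish three outcomes. Overfitting is \emph{benign} if the excess error vanishes as the sample grows, \emph{tempered} if it persists but is small when the noise is small, and \emph{catastrophic} if it stays large however little noise there is.

All three occur for one classical rule. Given a sample $S=(\bx_i,y_i)_{i=1}^m\subset\R^d\times\{\pm1\}$ and $\beta>0$, the NW interpolator is
\begin{equation}\label{eq:h}
\hat h_\beta(\bx):=
\begin{cases}
\sign\left(\sum_{i=1}^m y_i\norm{\bx-\bx_i}^{-\beta}\right)&\text{if }\bx\notin\{\bx_1,\dots,\bx_m\},\\
\sign\left(\sum_{i:\,\bx_i=\bx}y_i\right)&\text{otherwise.}
\end{cases}
\end{equation}
Suppose that the labels come from a target $f^*$ and are flipped with probability $p$. The \emph{clean error} is the probability that $\hat h_\beta$ and $f^*$ disagree at a fresh input. When the inputs have a density, \citet{dgk} showed that this error vanishes for $\beta=d$. For other exponents, our point of departure is the following result.

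\begin{theorem}[\citet{bks}]\label{thm:bks}
Consider input distributions with an almost everywhere continuous density, targets that are locally constant almost everywhere, and $p\in(0,0.49)$. If $\beta>d$, the asymptotic clean error lies between
\[
C_1\,p^{c}\qquad\text{and}\qquad C_2\,p\log^{\frac{1}{1-d/\beta}}(1/p),
\]
where $C_1,C_2>0$ and $c>1$ depend on $\beta/d$. If $\beta<d$, then for some such density and target it is bounded below by a positive constant independent of $p$.
\end{theorem}

The proof uses the fact that a small ball of radius $r$ has mass proportional to $r^d$. A general distribution need not follow any power law: it can look full-dimensional at some scales and nearly atomic at others. The nearest neighbor rule is unaffected by this, since it only uses the order of the distances. The NW interpolator uses their values. Is $\beta>d$ safe for every distribution? Must it always pay for the noise, and how much? Is benign overfitting always confined to a single exponent? We answer these questions.

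\begin{theorem}[Main results, informal]
Let the input distribution $\mu$ be any Borel probability measure on $\R^d$, let $f^*$ be measurable, and let $p\in(0,0.49)$. Measure performance by the upper limit of the clean error as $m\to\infty$.
\begin{itemize}
\item (Tempered overfitting) For $\beta\geq d$, the error is at most $p$. For $\beta>d$ and $\mu$ of dimension at least $s>0$, it is at least
\[
2^{-10}\,\frac{1-d/\beta}{d+\log(d/s)}\cdot p.
\]
For fixed $d$ and bounded $\beta$, this is optimal jointly in $p$, $\beta$ and $s$, up to a constant factor.
\item (Catastrophic overfitting) Some target is overfitted catastrophically if and only if $\int\norm{\bx-\bz}^{-\beta}d\mu(\bz)$ is finite on a set of positive $\mu$-measure. In all other cases the error is $\Theta(\kappa_\beta(\mu)\,p)$, with absolute constants and an explicit $\kappa_\beta(\mu)\in[0,1]$.
\item (Benign overfitting) The benign exponents form an interval. Two numbers $0\leq a<b\leq\infty$ are its endpoints for some $\mu$ if and only if $b\leq d$ or $a=0$.
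\end{itemize}
\end{theorem}

Thus both bounds for $\beta>d$ in Theorem~\ref{thm:bks} become linear in $p$. The upper bound needs no hypothesis on $\mu$. The lower bound needs only positive dimension, and it is false if one merely assumes that $\mu$ has no atoms. The results also show that Hausdorff dimension does not determine the overfitting profile: a distribution of dimension $0.01$ in $\R^d$ can be benign for all $\beta\in(0.01,d)$, or for none of them.

Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and definitions. Sections~\ref{sec:tempered}, \ref{sec:cat} and~\ref{sec:benign} treat the three regimes, with proof sketches, and Section~\ref{sec:discuss} lists what remains open. The appendices contain complete proofs.

\section{Related work}\label{sec:related}

\paragraph{Nadaraya-Watson interpolation.}
Kernel averaging goes back to \citet{nadaraya} and \citet{watson}, and the singular weights in (\ref{eq:h}) to \citet{shepard}. The consistency theorem of \citet{dgk} was extended to densities on Riemannian manifolds by \citet{wang}, and \citet{mitra} studied its rate. \citet{belkin} obtained minimax rates for singular kernels with a shrinking bandwidth. The work closest to ours is that of \citet{bks}. We take from it the setting, and the principle that the predictor is local for large $\beta$ and global for small $\beta$.

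\paragraph{Distribution-free guarantees.}
Our upper bound matches the asymptotic error of the nearest neighbor rule \citep{cover}. We use several standard tools. The covering inequality in Lemma~\ref{lem:cover} is of the kind used by \citet{dw} for kernel regression. The relation between potentials and dimension is classical \citep{mattila}. The fact that a weighted majority is at least as reliable as one voter follows from an inequality of \citet{moore}, and is also a case of the biased Erd\H{o}s--Ko--Rado theorem.

\paragraph{Heavy-tailed sums.}
At a fixed test point, $\hat h_\beta$ is the sign of an i.i.d.\ sum. The role of the largest term in such a sum is known to be governed by the ratio of the tail to the truncated mean \citep{erickson,obrien,km}, and our quantity $q_v$ below is this ratio. These results concern one law at a time, and at a single test point the weights can have any positive law. Our lower bound comes from a constraint that Euclidean geometry places on the laws at different test points together.

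\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Balls $B(\bx,r)$ are closed and Euclidean, and $\log$ is the natural logarithm. For a Borel probability measure $\mu$ on $\R^d$, let
\[
M_\bx(r):=\mu(B(\bx,r)),\qquad
\dim(\bx):=\liminf_{r\to0}\frac{\log M_\bx(r)}{\log r},\qquad
U_\beta(\bx):=\int\frac{d\mu(\bz)}{\norm{\bx-\bz}^{\beta}}.
\]
The last two are the lower local dimension and the Riesz potential. At an atom they equal $0$ and $\infty$. ``Almost every'' (a.e.) refers to $\mu$. The essential infimum and supremum of $\dim(\bx)$ are the lower and upper Hausdorff dimensions of $\mu$, and we write $\dim\mu$ for the latter. By Lemma~\ref{lem:potential}, $\dim\mu\leq d$.

\paragraph{Setting.}
The examples are i.i.d., with $\bx_i\sim\mu$ and $\Pr[y_i\neq f^*(\bx_i)\mid\bx_i]=p(\bx_i)$. The functions $f^*:\R^d\to\{\pm1\}$ and $p:\R^d\to[0,\frac12)$ are only assumed to be Borel. We speak of \emph{constant noise} when $p(\bx)\equiv p$. Ties in (\ref{eq:h}) may be broken in any way. Let
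\[
e_m(\bx):=\Pr_S[\hat h_\beta(\bx)\neq f^*(\bx)],\qquad \Lcal_m:=\int e_m\,d\mu .
\]
Since we do not assume that $\Lcal_m$ converges, we consider
\[
\Llow:=\liminf_{m\to\infty}\Lcal_m
\quad\leq\quad
\Llog:=\liminf_{n\to\infty}\frac1{\log n}\sum_{m=1}^n\frac{\Lcal_m}{m}
\quad\leq\quad
\Lup:=\limsup_{m\to\infty}\Lcal_m .
\]

The geometry enters through the smoothed ball mass
\begin{equation}\label{eq:G}
G_\bx(r):=\int\min\Big\{1,\frac{r^\beta}{\norm{\bx-\bz}^\beta}\Big\}d\mu(\bz)=\beta r^\beta\int_r^\infty \frac{M_\bx(R)}{R^{\beta+1}}\,dR .
\end{equation}
If $\bx$ is not an atom, $G_\bx$ rises continuously from $0$ to $1$, and does so strictly while it is below $1$. Each $v>1$ therefore determines a radius $r_v$ with $G_\bx(r_v)=1/v$. Define
\[
q_v(\bx):=\frac{M_\bx(r_v)}{G_\bx(r_v)}\in[0,1],\qquad
\kappa_\beta(\mu):=\limsup_{v\to\infty}\int q_v\,d\mu ,
\]
with $q_v:=0$ at atoms. Informally, one point at distance $r_v$ can compete with a whole sample of size $v$, and $q_v$ is the expected number of sample points that come this close.

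\paragraph{Types of overfitting.}
We classify each pair $(\mu,\beta)$, using constant noise. It is \emph{benign} if $\Lup=0$ for all $f^*$ and $p$. It is \emph{tempered} if it is not benign and $\sup_{f^*}\Lup\to0$ as $p\to0$. It is \emph{catastrophic} if $\inf_p\Llow>0$ for some $f^*$.

\section{Tempered overfitting}\label{sec:tempered}

Our main theorem applies to every input distribution.

\begin{theorem}\label{thm:main}
Let $\mu$, $f^*$ and $p(\cdot)$ be arbitrary, and let $\beta\geq d$. Then
\[
2^{-10}\Big(1-\frac d\beta\Big)\,\E_{\bx\sim\mu}\left[\frac{p(\bx)}{d+\log(d/\dim(\bx))}\right]
~\leq~\Llog~\leq~\Lup~\leq~\E_{\bx\sim\mu}[p(\bx)],
\]
where the fraction is read as $0$ when $\dim(\bx)=0$. If $\mu$ has a density and $\beta>d$, then also
\[
\Llow~\geq~\max\Big\{\frac14\Big(1-\frac d\beta\Big),\ 1-\frac{d}{\beta-d}\Big\}\cdot\E_{\bx\sim\mu}[p(\bx)].
\]
\end{theorem}

In the setting of Theorem~\ref{thm:bks}, every limit point of $\Lcal_m$ thus lies in $[\frac14(1-d/\beta)p,\ p]$. Letting $\beta\to\infty$ in the last bound shows that the constant $1$ in the upper bound cannot be lowered uniformly in $\beta$. We prove the upper bound pointwise, in the form $\limsup_m e_m(\bx)\leq p(\bx)$. Hence the error on noisy test labels is asymptotically at most $\E[2p(\bx)(1-p(\bx))]$, which is the nearest neighbor value.

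The logarithm in the lower bound is necessary, and it does multiply the factor $1-d/\beta$.

\begin{theorem}\label{thm:sharp}
Let $d<\beta\leq B$ and $0<s\leq d$. There is a compactly supported $\mu$ with $\dim(\bx)\geq s$ a.e.\ such that, for every $f^*$ and every constant noise level $p$,
\[
\Lup~\leq~C(d,B)\cdot\frac{1-d/\beta}{\log(ed/s)}\cdot\frac{p}{(1-2p)^2}.
\]
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:sharp} describe the extremes over all distributions. For an individual distribution, the next result gives the order of the error, and it allows $\beta<d$.

\begin{theorem}\label{thm:kappa}
Let $\beta>0$ and suppose that $U_\beta=\infty$ a.e., as is the case whenever $\beta\geq d$ or $\beta>\dim\mu$. For every $f^*$ and every constant noise level $p$,
\[
\frac3{16}\,\kappa_\beta(\mu)\,p~\leq~\Lup~\leq~\min\Big\{1,\frac{C\,\kappa_\beta(\mu)}{(1-2p)^2}\Big\}\,p ,
\]
where $C$ is an absolute constant.
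\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:kappa} are proved in Appendix~\ref{app:tempered}, and Theorem~\ref{thm:sharp} in Appendix~\ref{app:constr}.

\begin{proof}[Proof sketch of Theorem~\ref{thm:main}]
For $\beta\geq d$ the weights have infinite mean at almost every test point, so distant examples are negligible. A stochastic domination argument then replaces the labels by i.i.d.\ signs. A weighted majority of such signs errs with probability at most $p$. It errs with probability exactly $p$ when one weight exceeds the sum of the others, and this happens with probability at least $q_{2m}/4$.

The main task is to bound $q_v$ from below, which is impossible at a single point. Put $r=e^{-t/\beta}$ and $q=M_\bx(r)/G_\bx(r)$. The functions $g=-\log G_\bx(r)$ and $u=t-g$ increase at rates $1-q$ and $q$, and
\[
\int q_v\,\frac{dv}v=\int q(1-q)\,dt .
\]
The ratio $q$ can rise only at rate $q(1-q)$. Consequently each time window in which both $g$ and $u$ grow by a constant contributes, on average, a constant to this integral. If $u$ barely grows over a window, then $G_\bx(r)$ falls like $r^\beta$ there. Since $\beta>d$, a covering argument shows that this happens for only a small fraction of points $\bx$. Windows of length about $(d+\log(d/s))/(1-d/\beta)$ make the fraction small enough. Positive dimension bounds the number of windows needed to reach sample size $n$, and the lower bound follows.
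\end{proof}

\section{Catastrophic overfitting}\label{sec:cat}

Whenever Theorem~\ref{thm:kappa} does not apply, overfitting is catastrophic.

\begin{theorem}\label{thm:cat}
Let $\beta>0$, let $\mu$ be arbitrary, and put $E:=\{\bx:U_\beta(\bx)<\infty\}$. For each $\gamma\in(0,\frac12)$ there is a target $f^*$ such that, for every constant noise level $p$,
\[
\Llow~\geq~\Big(\frac12-\gamma\Big)\mu(E).
\]
We have $\mu(E)>0$ if $\beta<\dim\mu$. If $\mu$ has a density and $\beta<d$, then $\mu(E)=1$ and $f^*$ can be taken constant on the cubes of a grid.
\end{theorem}

For $\beta<d$, \citet{bks} construct one density with error at least of order $C^\beta(1-\beta/d)$, where $C<1$. Theorem~\ref{thm:cat} gives error arbitrarily close to $\frac12$ for every density. Together with Theorem~\ref{thm:kappa}, it shows that every pair $(\mu,\beta)$ has one of the three types, and that a tempered error is always linear in $p$. No distribution gives a tempered profile of order $p^2$ or $p\log(1/p)$.

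\begin{proof}[Proof sketch of Theorem~\ref{thm:cat}]
On $E$ the law of large numbers applies, so the prediction is the sign of a fixed weighted average of $f^*$. Label the cubes of a fine grid at random, with a slight bias toward $+1$. The average is then positive at most points, although nearly half of the mass is labeled $-1$. Details are in Appendix~\ref{app:cat}.
\end{proof}

\section{Benign overfitting}\label{sec:benign}

Let $\Bcal(\mu)$ be the set of $\beta>0$ for which $(\mu,\beta)$ is benign. For a density, $\Bcal(\mu)=\{d\}$. In general the set can be much larger.

\begin{theorem}\label{thm:benign}
\begin{enumerate}
\item For every $\mu$, we have $\beta\in\Bcal(\mu)$ if and only if $U_\beta=\infty$ a.e.\ and $\kappa_\beta(\mu)=0$. The set $\Bcal(\mu)$ is either empty or an interval, possibly a single point, with left endpoint $\dim\mu$. If $\dim\mu>0$, then $\Bcal(\mu)\subseteq(0,d]$.
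\item Conversely, let $0\leq a<b\leq\infty$, with $b\leq d$ or $a=0$. There is a compactly supported non-atomic $\mu$ with $\dim(\bx)=a$ a.e.\ for which overfitting is catastrophic when $\beta<a$, benign when $a<\beta<b$, and tempered when $\beta>b$.
\end{enumerate}
\end{theorem}

The choice $a=0$, $b=\infty$ gives a distribution under which the training inputs are almost surely distinct, every noisy label is fitted, and $\hat h_\beta$ is consistent for every $\beta>0$.

\begin{remark}
\citet{bks} conjecture that $d$ can be replaced by the intrinsic dimension in their results, having in mind distributions on manifolds. Suppose that $M_\bx(r)$ is of order $r^s$ as $r\to0$ for a.e.\ $\bx$, where $s>0$. Then $U_\beta=\infty$ exactly when $\beta\geq s$, and (\ref{eq:G}) gives $\kappa_s=0$ and $\kappa_\beta>0$ for $\beta>s$. So the three regimes are as they predict. Theorem~\ref{thm:benign} shows that this does not extend to Hausdorff dimension. That dimension locates the end of the catastrophic regime, while the benign regime can continue all the way to the ambient dimension.
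\end{remark}

\begin{proof}[Proof sketch of Theorems~\ref{thm:sharp} and~\ref{thm:benign}]
Part~1 of Theorem~\ref{thm:benign} follows from the preceding sections and monotonicity in $\beta$. The examples are built recursively. Each cell gives half of its mass to a small \emph{anchor} and splits the rest among $N$ clusters, placed at geometrically decreasing distances from the anchor. Every cluster then sees a heavy neighbor at its own scale. Over a long range of sample sizes, the many examples in the anchor outweigh the nearest neighbor, and the noise averages out. Errors remain likely only when $m$ is comparable to the reciprocal mass of a cell containing the test point. The logarithms of these masses form a random walk. With suitable parameters the walk rarely visits any given level, so few test points are affected at any given $m$. Details are in Appendix~\ref{app:constr}.
\end{proof}

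\section{Discussion}\label{sec:discuss}

Choosing $\beta$ above the dimension of the data is asymptotically never worse than using the nearest neighbor rule. Choosing it below that dimension is catastrophic for some target. Exceeding the dimension of the data may cost nothing at all, but for data of positive dimension, exceeding the ambient dimension always costs a multiple of the noise level.

Several questions remain. Without a density, our lower bound concerns logarithmic averages over $m$, and hence $\Lup$; we do not claim it for $\Llow$. Its sharpness is up to constants depending on $d$ and on an upper bound for $\beta$, and we do not know whether the additive $d$ in the denominator is needed. We have also not classified which endpoints can belong to $\Bcal(\mu)$.

\appendix

\section{Notation and basic estimates}\label{app:basic}

We ignore the null set of points outside the support of $\mu$. We use Besicovitch's differentiation theorem \citep[Corollary~2.14]{mattila}: for bounded Borel $\varphi$, the $\mu$-average of $\varphi$ over $B(\bx,r)$ tends to $\varphi(\bx)$ as $r\to0$, for a.e.\ $\bx$.

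\begin{lemma}\label{lem:cover}
For $0<r\leq R$, $\bz\in\R^d$ and Borel $X\subseteq\R^d$,
\[
\int_{B(\bz,R)}\frac{d\mu(\bx)}{M_\bx(r)}\leq\Big(\frac{5R}r\Big)^d,
\qquad
\int\frac{\mu(X\cap B(\bx,R))}{M_\bx(r)}\,d\mu(\bx)\leq\Big(\frac{5R}r\Big)^d\mu(X).
\]
\end{lemma}

\begin{proof}
Cover $B(\bz,R)$ by at most $(1+4R/r)^d$ balls of radius $r/2$. On such a ball $B$ we have $M_\bx(r)\geq\mu(B)$, so it contributes at most $1$. For the second inequality, integrate the first over $\bz\in X$ and apply Fubini's theorem.
\end{proof}

\begin{lemma}\label{lem:potential}
We have $U_\beta(\bx)=\infty$ if $\beta>\dim(\bx)$, and $U_\beta(\bx)<\infty$ if $\beta<\dim(\bx)$. If $U_\beta(\bx)=\infty$, the same holds for all larger exponents. Moreover, $U_d=\infty$ a.e., and so $\dim\mu\leq d$.
\end{lemma}

\begin{proof}
The first three claims follow from $U_\beta(\bx)\geq M_\bx(r)r^{-\beta}$ and $U_\beta(\bx)=\beta\int_0^\infty M_\bx(r)r^{-\beta-1}dr$. If $U_d(\bx)<\infty$, then $M_\bx(r)/r^d\leq\int_{B(\bx,r)}\norm{\bx-\bz}^{-d}d\mu(\bz)\to0$ as $r\to0$. On the other hand, Lemma~\ref{lem:cover} gives $\int_{B(\mathbf 0,R)}r^d/M_\bx(r)\,d\mu\leq(5R)^d$. By Fatou's lemma, such points form a null set.
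\end{proof}

For a non-atom $\bx$, let $W_i:=\norm{\bx-\bx_i}^{-\beta}$ and
\[
D_m(\bx):=\Pr\Big[\exists i:\ W_i>\sum_{j\neq i}W_j\Big],\qquad
Q_m(\bx):=\E\,\frac{\sum_iW_i^2}{(\sum_iW_i)^2}.
\]
At atoms set $D_m=Q_m=0$. Clearly $D_m\leq4Q_m$. Also, $D_m$ is non-decreasing in $\beta$, because the ratio of each weight to the largest one is non-increasing in $\beta$.

\begin{lemma}\label{lem:DQ}
For $m\geq1$ and $v\in[2m,2m+2]$, with an absolute constant $C$,
\[
D_m\geq\frac mv\Big(1-\frac mv\Big)q_v\geq\frac3{16}q_v,
\qquad
Q_m\leq\frac Cm+C\int_0^m q_{m/\tau}\,\frac{\tau\,d\tau}{(1+\tau)^3}.
\]
Consequently, with an absolute constant $C'$,
\begin{equation}\label{eq:DQ}
\frac3{16}\kappa_\beta\leq\limsup_m\int D_m\,d\mu\leq4\limsup_m\int Q_m\,d\mu\leq C'\kappa_\beta .
\end{equation}
\end{lemma}

\begin{proof}
Fix a non-atom $\bx$ and drop it from the notation. Let $Y_r:=\sum_{j=2}^m\min\{1,r^\beta W_j\}$, which has mean $(m-1)G(r)$.

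The $m$ events $\{W_i\geq r^{-\beta}>\sum_{j\neq i}W_j\}$ are disjoint. Each has probability $M(r)\Pr[Y_r<1]$, which is at least $M(r)(1-mG(r))$ by Markov's inequality. Take $r=r_v$ and note that $m/v\in[\frac14,\frac12]$. This proves the bound on $D_m$.

Let $R:=\norm{\bx-\bx_1}$. Given $R=r$, we have $W_1/\sum_jW_j\leq1/(1+Y_r)$. With $\nu:=\E Y_r$, Chernoff's bound gives $\Pr[Y_r\leq\nu/2]\leq e^{-\nu/8}$. Since $2+\nu\geq1+mG(r)$,
\[
\E(1+Y_r)^{-2}\leq\frac4{(2+\nu)^2}+e^{-\nu/8}\leq\frac{C_0}{(1+mG(r))^2}
\]
for an absolute constant $C_0$. Therefore
\[
Q_m\leq C_0\,m\,\E(1+mG(R))^{-2}=2C_0\,m\int_0^\infty\Pr\Big[G(R)\leq\frac\tau m\Big]\frac{d\tau}{(1+\tau)^3}.
\]
For $\tau<m$ the probability equals $M(r_{m/\tau})=(\tau/m)q_{m/\tau}$. The range $\tau\geq m$ contributes at most $C_0/m$. This proves the bound on $Q_m$. To obtain (\ref{eq:DQ}), integrate over $\bx$ and use the reverse Fatou lemma in $\tau$.
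\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:kappa}}\label{app:tempered}

\subsection{The error at a test point}

Let $t_1,t_2,\dots$ be i.i.d.\ uniform on $[0,1]$ and independent of the sample. Put $\xi_i^a:=-1$ if $t_i\leq a$, and $\xi_i^a:=1$ otherwise.

\begin{lemma}\label{lem:vote}
Let $w_1,\dots,w_m>0$ sum to $1$, and let $F(a):=\Pr[\sum_i\xi_i^aw_i<0]$. For $0<a<\frac12$,
\[
a\cdot\mathbf 1\Big\{\max_iw_i>\frac12\Big\}\leq F(a)\leq\min\Big\{a,\ \frac{4a}{(1-2a)^2}\sum_iw_i^2\Big\}.
\]
\end{lemma}

\begin{proof}
A weight above $\frac12$ decides the sign alone, which gives the lower bound. The second upper bound is Chebyshev's inequality. For the first, the event is increasing in the set of negative signs, so by Russo's formula $F'(a)$ is the expected number of pivotal indices. The Efron--Stein inequality then yields the Moore--Shannon inequality $F(1-F)\leq a(1-a)F'$. Hence $\log\frac{F(a)}{1-F(a)}-\log\frac a{1-a}$ is non-decreasing on $(0,1)$. By symmetry $F(\frac12)\leq\frac12$, so this function is non-positive for $a\leq\frac12$.
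\end{proof}

\begin{lemma}\label{lem:point}
For a.e.\ $\bx$ with $U_\beta(\bx)=\infty$, as $m\to\infty$,
\[
p(\bx)D_m(\bx)-o(1)\leq e_m(\bx)\leq p(\bx)\min\Big\{1,\frac{4Q_m(\bx)}{(1-2p(\bx))^2}\Big\}+o(1).
\]
\end{lemma}

\begin{proof}
At an atom, $e_m(\bx)\to0$ by the law of large numbers. Let $\bx$ be a non-atom at which Besicovitch's theorem holds for $\bz\mapsto\Pr[y=1\mid\bz]$. Put $V_i:=f^*(\bx)y_iW_i$, so that
\[
\Pr\Big[\sum_iV_i<0\Big]\leq e_m(\bx)\leq\Pr\Big[\sum_iV_i\leq0\Big].
\]
Since $\{W_i\geq w\}$ is the event that $\bx_i$ lies in a ball around $\bx$, we have $\Pr[V_i<0\mid W_i\geq w]\to p(\bx)$ as $w\to\infty$.

Fix $p(\bx)<b<a<\frac12$. Choose $w_0>0$ so that this conditional probability is at most $b$ for all $w\geq w_0$. For such $w$,
\[
\Pr[V_i\leq-w]\leq b\Pr[W_i\geq w],\qquad\Pr[V_i\geq w]\geq(1-b)\Pr[W_i\geq w].
\]
Thus $V_i\mathbf 1\{W_i\geq w_0\}$ stochastically dominates $\xi_i^bW_i\mathbf 1\{W_i\geq w_0\}$. Domination is preserved under independent sums, and removing the truncation changes each of the two sums by at most $mw_0$. It follows that
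\[
e_m(\bx)\leq\Pr\Big[\sum_i\xi_i^bW_i\leq2mw_0\Big].
\]
The variables $(\xi_i^b-\xi_i^a)W_i$ are i.i.d., non-negative, and have mean $2(a-b)U_\beta(\bx)=\infty$. Their sum therefore exceeds $2mw_0$ with probability tending to $1$, and
\[
e_m(\bx)\leq\Pr\Big[\sum_i\xi_i^aW_i<0\Big]+o(1).
\]
Apply Lemma~\ref{lem:vote} conditionally on the weights, and let $a\downarrow p(\bx)$.

The lower bound is trivial if $p(\bx)=0$. Otherwise take $0<a<b<p(\bx)$. The domination is now reversed, and the same steps give
\[
e_m(\bx)\geq\Pr\Big[\sum_i\xi_i^bW_i<-2mw_0\Big]\geq\Pr\Big[\sum_i\xi_i^aW_i<0\Big]-o(1)\geq aD_m(\bx)-o(1).
\]
Let $a\uparrow p(\bx)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kappa}]
The error terms in Lemma~\ref{lem:point} can be taken in $[0,1]$, so their integrals tend to $0$. Integrate the lemma over $\bx$ and apply (\ref{eq:DQ}). The two sufficient conditions come from Lemma~\ref{lem:potential}.
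\end{proof}

\subsection{A lower bound across scales}

\begin{lemma}\label{lem:scales}
Let $d<\beta\leq2d$ and $0<s<d$. Let $X$ be a Borel set on which $\dim(\bx)>s$. Then
\[
\liminf_{n\to\infty}\frac1{\log n}\int_X\int_2^nq_v(\bx)\,\frac{dv}v\,d\mu(\bx)\geq\frac{(1-d/\beta)\,\mu(X)}{96\,(d+\log(d/s))}.
\]
\end{lemma}

\begin{proof}
Set
\[
\epsilon:=1-\frac d\beta,\qquad L:=\log\frac{8e\,5^d\,d}s,\qquad\ell:=\frac{L+1}\epsilon,
\]
so that $1\leq\ell\leq6(d+\log(d/s))/\epsilon$. No point of $X$ is an atom. For $\bx\in X$ and $t\in\R$, let $r(t):=e^{-t/\beta}$ and
\[
A(t):=e^tG_\bx(r(t))=\int_{-\infty}^te^\tau M_\bx(r(\tau))\,d\tau,
\qquad
A^X(t):=\int_{-\infty}^te^\tau\mu\big(X\cap B(\bx,r(\tau))\big)\,d\tau .
\]
For a.e.\ $\bx\in X$ we have $A(t)\to U_\beta(\bx)=\infty$ as $t\to\infty$. Besicovitch's theorem for $\mathbf 1_X$ then gives $A^X(t)/A(t)\to1$. Define
\[
u(t):=\log A(t),\qquad g(t):=t-u(t)=-\log G_\bx(r(t)),\qquad q(t):=e^{g(t)}M_\bx(r(t))\in[0,1].
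\]
The functions $u$ and $g$ are Lipschitz, with $u'=q$ and $g'=1-q$ for Lebesgue-almost all $t$. For a compact interval $I$, let $J(I):=\int_Iq(1-q)\,dt$, let $\mathrm{TV}(I)$ be the total variation of $q$ on $I$, and let $\Delta_Ig$ and $\Delta_Iu$ be the increments over $I$.

\emph{Step 1: two deterministic inequalities.}
Since $M_\bx(r(t))$ is non-increasing in $t$, for $t<t'$ we have
\[
q(t')-q(t)\leq M_\bx(r(t'))\big(e^{g(t')}-e^{g(t)}\big)\leq\int_t^{t'}q\,g'\,d\tau=J([t,t']).
\]
So the positive variation of $q$ on $I$ is at most $J(I)$. As $0\leq q\leq1$,
\begin{equation}\label{eq:TV}
\mathrm{TV}(I)\leq2J(I)+1 .
\end{equation}
If $q\geq\frac14$ throughout $I$, then $J(I)\geq\Delta_Ig/4$. If $q\leq\frac34$ throughout $I$, then $J(I)\geq\Delta_Iu/4$. In the remaining case $\mathrm{TV}(I)\geq\frac12$. Thus
\begin{equation}\label{eq:window}
\min\{\Delta_Ig,\ \Delta_Iu,\ 1\}\leq4J(I)+2\,\mathrm{TV}(I).
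\end{equation}

\emph{Step 2: $A$ grows over most windows.}
For $\tau\leq\tau'$, Lemma~\ref{lem:cover} gives
\[
\int_X\frac{e^\tau\mu(X\cap B(\bx,r(\tau)))}{e^{\tau'}M_\bx(r(\tau'))}\,d\mu\leq5^de^{-\epsilon(\tau'-\tau)}\mu(X).
\]
Integrate over $\tau\in(-\infty,t]$. For $\tau'\geq t+L/\epsilon$ this yields
\[
\int_X\frac{A^X(t)}{e^{\tau'}M_\bx(r(\tau'))}\,d\mu\leq\frac{5^de^{-L}}\epsilon\,\mu(X).
\]
The interval $[t+L/\epsilon,\,t+\ell]$ has length $1/\epsilon$, so by the Cauchy--Schwarz inequality
\[
\frac1{A(t+\ell)}\leq\epsilon^2\int_{t+L/\epsilon}^{t+\ell}\frac{d\tau'}{e^{\tau'}M_\bx(r(\tau'))}.
\]
Combining the last two displays, for every $t$,
\begin{equation}\label{eq:flat}
\int_X\frac{A^X(t)}{A(t+\ell)}\,d\mu\leq5^de^{-L}\mu(X)=\frac{s}{8ed}\,\mu(X).
\end{equation}

\emph{Step 3: summing over windows.}
Fix $\bx\in X$ with $A^X/A\to1$. We write $O_\bx(1)$ for quantities bounded in $n$. Since $\dim(\bx)>s$, there is $C_\bx$ with $M_\bx(r)\leq C_\bx r^s$ for all $r$. As $s<\beta$, (\ref{eq:G}) gives $g(t)\geq st/\beta-O_\bx(1)$. For large $n$, let $T>0$ solve $g(T)=\log n$. Then $T\leq(\beta/s)\log n+O_\bx(1)$, and the substitution $v=e^{g(t)}$ gives
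\[
J([0,T])=\int_{e^{g(0)}}^nq_v\,\frac{dv}v\leq\int_2^nq_v\,\frac{dv}v+\log2 .
\]

Consider the windows $I_j=[j\ell,(j+1)\ell]$ contained in $[0,T]$. There are at most $K_n+O_\bx(1)$ of them, where $K_n:=\lfloor2d\log n/(s\ell)\rfloor$. The increments of $g$ over them sum to $\log n-O_\bx(1)$, and each satisfies $\Delta_{I_j}g/\ell\leq\min\{\Delta_{I_j}g,1\}$.

If $\Delta_{I_j}u\geq1$, then (\ref{eq:window}) bounds $\Delta_{I_j}g/\ell$ by $4J(I_j)+2\,\mathrm{TV}(I_j)$. If $\Delta_{I_j}u<1$, then, apart from $O_\bx(1)$ values of $j$,
\[
\frac{\Delta_{I_j}g}\ell\leq1\leq\frac{eA(j\ell)}{A((j+1)\ell)}\leq\frac{2eA^X(j\ell)}{A((j+1)\ell)}.
\]
Summing over $j$ and using (\ref{eq:TV}) on $[0,T]$, we obtain
\[
\frac1\ell\leq\frac8{\log n}\int_2^nq_v\,\frac{dv}v+\frac{2e}{\log n}\sum_{0\leq j<K_n}\frac{A^X(j\ell)}{A((j+1)\ell)}+\frac{O_\bx(1)}{\log n}.
\]
The first two terms on the right are non-negative, so the last can be replaced by a function of $\bx$ with values in $[0,1/\ell]$ that tends to $0$ pointwise. Its integral over $X$ tends to $0$. By (\ref{eq:flat}), the integral of the middle term is at most $\mu(X)/(2\ell)$. The lower limit in the lemma is therefore at least $\mu(X)/(16\ell)$.
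\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:potential}, $U_\beta=\infty$ a.e. Integrating Lemma~\ref{lem:point} gives $\Lup\leq\E[p(\bx)]$, and also
\begin{equation}\label{eq:LD}
\Lcal_m\geq\int p(\bx)D_m(\bx)\,d\mu-o(1).
\end{equation}

The lower bound is trivial for $\beta=d$, so let $\beta>d$ and $\beta':=\min\{\beta,2d\}$. Note that $1-d/\beta'\geq\frac12(1-d/\beta)$. Write $q'_v$ for $q_v$ computed with exponent $\beta'$. Monotonicity of $D_m$ in $\beta$ and Lemma~\ref{lem:DQ} give
\[
\sum_{m=1}^n\frac{D_m}m\geq\frac3{16}\sum_{m=1}^n\frac1{2m}\int_{2m}^{2m+2}q'_v\,dv\geq\frac3{16}\int_2^nq'_v\,\frac{dv}v.
\]
Fix $\gamma>0$. For integers $i,j\geq1$ with $i\gamma<\frac12$ and $j\gamma<d$, let
\[
X_{ij}:=\{\bx:\ i\gamma<p(\bx)\leq(i+1)\gamma,\ \ j\gamma<\dim(\bx)\leq(j+1)\gamma\}.
\]
Apply Lemma~\ref{lem:scales} with exponent $\beta'$ to each of these finitely many disjoint sets. With (\ref{eq:LD}), this gives
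\[
\Llog\geq2^{-10}\Big(1-\frac d\beta\Big)\sum_{i,j}\frac{i\gamma\,\mu(X_{ij})}{d+\log(d/(j\gamma))}.
\]
Letting $\gamma\to0$ proves the lower bound, by dominated convergence.

Now suppose that $\mu$ has a density and $\beta>d$. For a.e.\ $\bx$, Lebesgue's differentiation theorem gives $M_\bx(r)\sim c_\bx r^d$ as $r\to0$, with $c_\bx>0$. By (\ref{eq:G}), $G_\bx(r)\sim\frac\beta{\beta-d}M_\bx(r)$. Hence $q_v(\bx)\to1-d/\beta$, and Lemma~\ref{lem:DQ} with $v=2m$ gives $\liminf_mD_m(\bx)\geq\frac14(1-d/\beta)$.

For the other bound, fix $\gamma>d/(\beta-d)$, and choose $r_0$ with $G_\bx-M_\bx\leq\gamma M_\bx$ on $(0,r_0]$. Condition on $\norm{\bx-\bx_1}=r\leq r_0$ and put $z:=M_\bx(r)$. The probability that $W_1>\sum_{j\geq2}W_j$ is at least
\[
\E\Big[\mathbf 1\{\bx_2,\dots,\bx_m\notin B(\bx,r)\}\Big(1-\sum_{j\geq2}r^\beta W_j\Big)\Big]\geq(1-z)^{m-1}-\gamma(m-1)z(1-z)^{m-2}.
\]
Since $M_\bx$ is continuous, $M_\bx(\norm{\bx-\bx_1})$ is uniform on $[0,1]$. Integrating over $z\in[0,M_\bx(r_0)]$ and multiplying by $m$ gives $\liminf_mD_m(\bx)\geq1-\gamma$. Let $\gamma\downarrow d/(\beta-d)$, and conclude by (\ref{eq:LD}) and Fatou's lemma.
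\end{proof}

\section{Proof of Theorem~\ref{thm:cat}}\label{app:cat}

We may assume $\mu(E)>0$. Note that $E$ contains no atoms. Partition $\R^d$ into half-open cubes $K$ of side $h$, and give them i.i.d.\ signs $\zeta_K$ with mean $\gamma$. Let $f^*=1$ on the atoms of $\mu$, and $f^*=\zeta_K$ on the rest of $K$.

For $\bx\in E$, let $\nu_\bx$ be the restriction of $\norm{\bx-\bz}^{-\beta}d\mu(\bz)$ to the non-atoms of $\mu$. This measure is finite, non-zero and non-atomic, so $\max_K\nu_\bx(K)\to0$ as $h\to0$. We have
\[
\Phi(\bx):=\int\frac{f^*(\bz)\,d\mu(\bz)}{\norm{\bx-\bz}^\beta}\geq\sum_K\zeta_K\,\nu_\bx(K).
\]
The sum has mean $\gamma\nu_\bx(\R^d)$ and variance at most $\nu_\bx(\R^d)\max_K\nu_\bx(K)$. By Chebyshev's inequality,
\[
\Pr_\zeta\big[f^*(\bx)=-1,\ \Phi(\bx)>0\big]\longrightarrow\frac{1-\gamma}2\qquad\text{as }h\to0 .
\]
By dominated convergence, there are a side $h$ and a choice of signs for which $E':=\{\bx\in E:f^*(\bx)=-1,\ \Phi(\bx)>0\}$ has measure at least $(\frac12-\gamma)\mu(E)$. This choice does not involve $p$.

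For $\bx\in E'$, the law of large numbers gives $\frac1m\sum_iy_iW_i\to(1-2p)\Phi(\bx)>0$. Thus $e_m(\bx)\to1$, and $\Llow\geq\mu(E')$.

If $\beta<\dim\mu$, then $\mu(E)>0$ by Lemma~\ref{lem:potential}. If $\beta<d$, then $U_\beta$ is locally Lebesgue integrable by Fubini's theorem. So when $\mu$ has a density, $\mu(E)=1$, and $f^*$ is constant on cubes because there are no atoms.\qed

\section{Proofs of Theorems~\ref{thm:sharp} and~\ref{thm:benign}}\label{app:constr}

We use two classical results.
\begin{itemize}
\item \citep{efp} If $Z_n$ is a random walk with i.i.d.\ positive integer steps of finite mean $\bar z$, and the possible steps have greatest common divisor $1$, then $\sum_n\Pr[Z_n=i]\to1/\bar z$ as $i\to\infty$.
\item \citep{ss} If $a_1,\dots,a_n$ are distinct positive reals and $\chi_1,\dots,\chi_n$ are independent fair bits, then $\sup_z\Pr[\sum_ia_i\chi_i=z]\leq Cn^{-3/2}$ for an absolute constant $C$.
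\end{itemize}

\subsection{A family of distributions}

Fix $\theta\in(0,d]$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending on $d$, $\theta$ and an upper bound for $\beta$.

For an integer $k\geq1$, put $\varrho:=2^{-d/\theta}\leq\frac12$, $\delta:=\varrho^k$ and
\[
\Pi_k:=\frac1{4\sqrt d}\Big\{\sum_{i=1}^k\varrho^i\mathbf a_i:\ \mathbf a_i\in\{0,1\}^d\Big\}\subset B(\mathbf 0,\tfrac14).
\]
Because $\varrho^i-\sum_{i<j\leq k}\varrho^j\geq\varrho^k$, this set has $2^{dk}=\delta^{-\theta}$ points, at mutual distances at least $\delta/(4\sqrt d)$. Fixing the first $i$ digits splits it into $\varrho^{-i\theta}$ equal groups. Each has diameter at most $\varrho^i/4$ and contains one point of $\Pi_i$. Hence
\begin{equation}\label{eq:count}
|\Pi_k\cap B(\bz,\rho)|\asymp(\rho/\delta)^\theta\qquad\text{for }\bz\in\Pi_k,\ \ \delta/2\leq\rho\leq1 .
\end{equation}

Let $\lambda:=\min\{\frac1{16},8^{-1/\theta}\}$. For each generation $n\geq1$, choose an integer $k_n\geq1$, a power of two $N_n\geq1$, and a radius $\sigma_n>0$ with
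\[
\sigma_n\leq\bar\sigma_n:=\frac{\lambda^{N_n}\delta_n}{40\sqrt d},\qquad\text{where }\delta_n:=\varrho^{k_n}.
\]
We omit the index $n$ when it is clear. The only cell of generation $0$ is $B(\mathbf 0,1)$, with mass $1$. A cell of generation $n-1$, rescaled to be the unit ball with unit mass, has these children:
\begin{itemize}
\item the \emph{anchor} $B(\mathbf 0,\lambda^{N+1})$, with mass $\frac12$;
\item for each $j=1,\dots,N$, a \emph{cluster} consisting of the balls $B(\lambda^j(\mathbf e_1+\bz),\sigma)$ for $\bz\in\Pi_k$, each with mass $\omega:=\delta^\theta/(2N)$.
\end{itemize}
Enlarge each child by a factor of $4$ about its center. The enlarged balls of cluster $j$ are disjoint, since their centers are at least $10\sigma$ apart. They lie in the shell $0.65\lambda^j\leq\norm{\cdot}\leq1.35\lambda^j$. The enlarged anchor has radius at most $\lambda^N/4$. So all enlarged children are disjoint and lie in the parent. The masses therefore define a compactly supported probability measure $\mu$, which is non-atomic because cells of generation $n$ have mass at most $2^{-n}$.

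For $\bx$ in the support, let $R_n$ and $2^{-Z_n}$ be the radius and mass of its cell of generation $n$. Let $\chi_n=0$ if this cell is an anchor, and $\chi_n=1$ otherwise. For $\bx\sim\mu$ the $\chi_n$ are independent fair bits, and
\begin{equation}\label{eq:Z}
Z_n=n+\sum_{i=1}^n\chi_i\,(dk_i+\log_2N_i),\qquad M_\bx(2R_n)=2^{-Z_n}.
\end{equation}
The second identity holds because all other cells of generation $n$ are farther than $3R_n$ from $\bx$.

Let $r\in(2R_n,2R_{n-1}]$, and put $\widetilde M:=2^{Z_{n-1}}M_\bx(r)$ and $\widetilde G:=2^{Z_{n-1}}G_\bx(r)$. Always $\widetilde M\leq1$. If $\chi_n=0$, then $\widetilde M\geq\frac12$. If $\bx$ lies in cluster $j$, put $\rho:=r/(\lambda^jR_{n-1})$. Then
\begin{equation}\label{eq:profile}
\widetilde G\geq\tfrac12\min\{1,\rho/2\}^\beta,\qquad
\widetilde M\asymp\frac{\rho^\theta}N\ \text{ if }\delta\leq\rho\leq\tfrac12,\qquad
\widetilde M\asymp\omega\ \text{ if }\rho\leq\delta .
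\end{equation}
To see this, work in the rescaled parent. The whole anchor is within $2\lambda^j$ of $\bx$, which gives the first estimate. The ball of radius $\lambda^j/2$ around $\bx$ meets only children in cluster $j$, and their diameters are at most $\lambda^j\delta/20$. So (\ref{eq:count}) gives the second. The third follows from the second and from $r\geq2R_n$.

\begin{lemma}\label{lem:upper}
Let $\rho_0\in(0,\frac12]$ and $v>1$, and let $n=n(\bx,v)$ satisfy $r_v\in(2R_n,2R_{n-1}]$. Then
\[
q_v(\bx)\lesssim C(\rho_0)\,H_v(\bx)+\frac1{N_n}\sup_{\delta_n\leq\rho\leq\rho_0}\rho^{\theta-\beta},
\qquad H_v(\bx):=\sum_{i\geq0}2^{-|Z_i-\log_2v|}.
\]
Here $C(\rho_0)$ depends only on $\rho_0$ and an upper bound for $\beta$, and an empty supremum is $0$.
\end{lemma}

\begin{proof}
If $\chi_n=1$ and $\delta\leq\rho\leq\rho_0$, then (\ref{eq:profile}) gives $q_v=\widetilde M/\widetilde G\lesssim\rho^{\theta-\beta}/N$. In every other case there is an index $i$ such that $M_\bx(r_v)\lesssim2^{-Z_i}$ and $2^{-Z_i}\lesssim\rho_0^{-\beta}G_\bx(r_v)$. Indeed, take $i=n-1$ if $\chi_n=0$ or $\rho>\rho_0$, and $i=n$ otherwise. Put $y:=v2^{-Z_i}$. Then $q_v\lesssim y$ and $y\lesssim\rho_0^{-\beta}$, so $q_v\lesssim\rho_0^{-2\beta}\min\{y,1/y\}\leq\rho_0^{-2\beta}H_v$.
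\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

Let $\epsilon:=1-d/\beta$. By Theorem~\ref{thm:kappa}, it suffices to find $\mu$ with $\dim(\bx)\geq s$ a.e.\ and $\kappa_\beta(\mu)\lesssim\epsilon/\log(ed/s)$.

Take $\theta=d$ and an integer $L\geq1$. In every generation let $k=\lceil L/(\beta-d)\rceil$, let $N$ be the least power of two that is at least $4^L/\epsilon$, and let $\sigma=\bar\sigma$. Then $\delta=2^{-k}$. With $\rho_0=\frac12$, the second term in Lemma~\ref{lem:upper} is at most
\[
\frac{\delta^{d-\beta}}N\leq2^{L+\beta-d}\,4^{-L}\epsilon\lesssim\frac\epsilon L .
\]
By (\ref{eq:Z}), $Z_n$ has i.i.d.\ positive integer steps, which equal $1$ with probability $\frac12$. Their mean $\bar z$ is at least $dk/2\gtrsim L/\epsilon$. The Erd\H{o}s--Feller--Pollard theorem gives $\limsup_v\int H_v\,d\mu\leq4/\bar z$. Hence $\kappa_\beta(\mu)\lesssim\epsilon/L$.

The steps of $\log_2(1/R_n)$ are $\lesssim N+k$, and $Z_n/n\to\bar z$ a.e. Since $M_\bx(r)\leq2^{-Z_{n-1}}$ for $r\in(2R_n,2R_{n-1}]$, we get $\dim(\bx)\gtrsim k/(N+k)$ a.e. Also $N/k\leq2\beta\,4^L$. So $\dim(\bx)\geq c_04^{-L}$ a.e.\ for some $c_0=c_0(d,B)>0$.

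If $s\leq c_0/4$, choose $L=\lfloor\log_4(c_0/s)\rfloor$, which is $\gtrsim\log(ed/s)$. If $s>c_0/4$, then $\log(ed/s)\lesssim1$, and we use the uniform distribution on a cube instead. It has dimension $d$, and $\kappa_\beta=\epsilon$ by the computation for densities in Appendix~\ref{app:tempered}.\qed

\subsection{Proof of Theorem~\ref{thm:benign}}

\paragraph{Part 1.}
The criterion follows from Theorems~\ref{thm:kappa} and~\ref{thm:cat}. By Lemma~\ref{lem:potential}, the exponents with $U_\beta=\infty$ a.e.\ form a half-line with left endpoint $\dim\mu$. By (\ref{eq:DQ}) and the monotonicity of $D_m$, if $\kappa_\beta=0$ then $\kappa_{\beta'}=0$ for all $\beta'<\beta$. So $\Bcal(\mu)$ is empty or an interval with left endpoint $\dim\mu$. If $\dim\mu>0$ and $\beta>d$, then Theorem~\ref{thm:main} gives $\Lup>0$ for every $p>0$.

\paragraph{Part 2.}
Take $\theta:=\min\{b,d\}$, $k_n:=n$, and
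\[
N_n:=\begin{cases}2^{\lceil(b-\theta)n\rceil}&\text{if }b<\infty,\\2^{n^2}&\text{if }b=\infty,\end{cases}
\qquad
\sigma_n:=\begin{cases}\bar\sigma_n\,\delta_n^{\theta/a-1}&\text{if }a>0,\\\bar\sigma_n\,2^{-n^3}&\text{if }a=0.\end{cases}
\]
If $b\leq d$ then $N_n=1$, and if $b>d$ then $\delta_n=2^{-n}$. From here on, hidden constants may also depend on $a$, $b$ and $\beta$. We show that $\dim(\bx)=a$ a.e., that $\kappa_\beta=0$ for $\beta<b$, and that $\kappa_\beta>0$ for $\beta>b$. Theorems~\ref{thm:kappa} and~\ref{thm:cat} then give the claim.

\emph{The dimension.}
If $a>0$, then $\theta=b$ and $N_n=1$. The strong law of large numbers gives $\sum_{i\leq n}i\chi_i\sim n^2/4$ a.e. So $Z_n\sim dn^2/4$ and $\log_2(1/R_n)\sim dn^2/(4a)$. By (\ref{eq:Z}) and the monotonicity of $M_\bx$, $\dim(\bx)=a$. If $a=0$, then $Z_n\lesssim n^3$, while $\log_2(1/R_n)\geq\sum_{i\leq n}i^3\chi_i\sim n^4/8$ a.e. So $\dim(\bx)=0$.

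\emph{The case $\beta<b$.}
The numbers $di+\log_2N_i$ are distinct. By (\ref{eq:Z}) and the S\'ark\"ozy--Szemer\'edi theorem,
\[
\int2^{-|Z_n-\log_2v|}\,d\mu\lesssim n^{-3/2}\qquad\text{for all }n\geq1\text{ and }v>1 .
\]
For each fixed $n\geq0$ this integral tends to $0$ as $v\to\infty$, because $Z_n$ is bounded. Since $n^{-3/2}$ is summable, $\int H_v\,d\mu\to0$.

It remains to bound the second term in Lemma~\ref{lem:upper}. If $b\leq d$, it is at most $\rho_0^{b-\beta}$, and we let $\rho_0\to0$ after $v\to\infty$. If $b>d$, it is at most $\max\{1,2^{(\beta-d)n}\}/N_n$. This is bounded, and it tends to $0$ pointwise because $n(\bx,v)\to\infty$. In both cases $\kappa_\beta=0$.

\emph{The case $\beta>b$.}
Here $b<\infty$ and $N_n\leq2\delta_n^{\theta-b}$, so $\omega\geq\delta^b/4\geq\delta^\beta/4$. Put $h_n:=2^{-Z_n}R_n^{-\beta}$. The ratio $h_n/h_{n-1}$ is $\frac12\lambda^{-(N+1)\beta}$ for an anchor and $\omega\sigma^{-\beta}$ otherwise. Since $\sigma\leq\lambda\delta$ and $\lambda^{-\beta}\geq8$, it is at least $2$ in both cases.

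We claim that the siblings of the generation $n$ cell of $\bx$ contribute $\lesssim h_n$ to the integral $U_\beta(\bx)$. Rescale the parent, so that contributions are measured in units of $h_{n-1}$. For an anchor, the siblings have total mass $\frac12$ and lie at distance at least $3\lambda^{N+1}$, which proves the claim. In cluster $j$, all siblings lie at distance $\gtrsim\lambda^j\delta$. By (\ref{eq:profile}) and $\beta>\theta$, summing over dyadic shells shows that their mass within distance $\lambda^j/2$ contributes
\[
\lesssim\sum_{i\geq0}\frac{(2^i\delta)^\theta}N\,(2^i\delta\lambda^j)^{-\beta}\lesssim\omega\,(\lambda^j\delta)^{-\beta}.
\]
The rest contributes $\lesssim\lambda^{-j\beta}\lesssim\omega(\lambda^j\delta)^{-\beta}$. As $\lambda^j\delta\geq\sigma$, the claim follows.

Summing over generations, everything outside the cell of generation $n-1$ contributes $\lesssim h_{n-1}$. Now let $\bx$ lie in cluster $j$ of generation $n$, and let $\delta\leq\rho\leq\frac12$. Split $G_\bx(r)$ into three parts. The mass within rescaled distance $\lambda^j/2$ contributes $\lesssim\rho^\theta/N$ to $\widetilde G$, by the same dyadic sum started at $\rho$. The rest of the parent contributes $\lesssim\rho^\beta$. The mass outside the parent contributes $\lesssim(r/R_{n-1})^\beta\leq\rho^\beta$. Thus
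\[
\widetilde G\lesssim\frac{\rho^\theta}N+\rho^\beta .
\]

Fix $\nu$ with $\frac{b-\theta}{\beta-\theta}<\nu<1$, and let $n$ be large enough that $\delta_n^\nu\leq\frac12$. For $\delta_n\leq\rho\leq\delta_n^\nu$ we have $\rho^{\beta-\theta}\leq\delta_n^{b-\theta}\leq2/N_n$. Therefore $\widetilde G\asymp\widetilde M\asymp\rho^\theta/N_n$ on this range. As $\rho$ runs over it, $\log v=-\log G_\bx(r)$ runs over an interval of length $\theta(1-\nu)\log(1/\delta_n)-O(1)$, and $q_v\gtrsim1$ there. This length is $\gtrsim n$ once $n\geq n_0$, where $n_0$ does not depend on $\bx$. Different generations give disjoint intervals, and generation $n$ has $v\leq2^{Z_n}\leq e^{Cn^2}$. For large $n$ we conclude that
\[
\int_1^{e^{Cn^2}}\Big(\int q_v\,d\mu\Big)\frac{dv}v\gtrsim\E\sum_{i=n_0}^ni\chi_i\gtrsim n^2 .
\]
This is impossible if $\int q_v\,d\mu\to0$. Hence $\kappa_\beta>0$.\qed

\end{document}
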